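# ON MINIMAX CLASSIFICATION BETWEEN TWO CATEGORIES WITH MANY KNOWN MOMENTS OF GAUSSIAN TYPE

Claude

*Autonomous unpublished manuscript*

## Summary

Nishi found the minimax error probability of linear procedures when the moments of two categories are known up to order two. Here they are known up to order $2m$, and all procedures are admitted. The moments are assumed to be those of two smooth densities with Gaussian tails, whose Bayes boundary is a quadric or a compact regular hypersurface. Normal moments with arbitrary covariance matrices are included. In any fixed dimension, as $m\to\infty$, the excess of the minimax error over the Bayes error is asymptotic to $c_1m^{-1/2}$ for nonrandomized procedures and to $c_2m^{-1}$ for randomized ones. Both constants are obtained explicitly. For normal moments the minimax error of linear procedures is also given for every $m$, and $m=1$ is Nishi's theorem.

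## 1. Introduction

An observation $x\in\mathbb R^p$ is to be assigned to one of two categories $C_1,C_2$. All that is known about the distribution $F_i$ of $C_i$ is that its moments of total order at most $2m$ equal those of a density $f_i$. Let $\mathcal F_i$ be the class of such distributions, continuous or not. Suprema over $F=(F_1,F_2)$ are taken in $\mathcal F_1\times\mathcal F_2$.

A procedure is a Borel function $\phi:\mathbb R^p\to[0,1]$, the probability of choosing $C_2$. It is *nonrandomized*, written $\phi^N$, if it is an indicator. It is *linear*, written $\phi^L$, if it is $I_{\{d'x>\theta\}}$ with $d\ne0$. For positive apriori probabilities $\Pi=(\Pi_1,\Pi_2)$, put

$$e_1=\int\phi\,dF_1,\qquad e_2=\int(1-\phi)\,dF_2,\qquad e_\Pi=\Pi_1e_1+\Pi_2e_2 .$$

When $m=1$, the data are mean vectors $\mu_1\ne\mu_2$ and nonsingular covariance matrices $\Sigma_1,\Sigma_2$, and we may take $f_i$ normal. Nishi ([14], Theorem 2.2) proved

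$$\inf_{\phi^L}\sup_F\max_ie_i=\Big(1+\frac{\Delta^2}4\Big)^{-1},\qquad \Delta=2\max_{d\neq0}\frac{d'(\mu_2-\mu_1)}{\sqrt{d'\Sigma_1d}+\sqrt{d'\Sigma_2d}},\tag{1.1}$$

together with a companion formula for $e_\Pi$. These results reappear as the minimax probability machines of Lanckriet et al. [10] and Huang et al. [8]. Randomized procedures were treated for $m=1$ by Chernoff [3] and by Isii and Taga [9]. If the categories are exactly normal, the value in (1.1) drops to $\Phi^*(\Delta/2)$, where $\Phi^*$ is the upper tail of the standard normal density $\gamma$ (Anderson and Bahadur [2]).

Less is known between these extremes. Frigyik and Gupta [6] bound the worst Bayes error from below when higher moments are given. Magesh et al. [12] reduce general moment constraints on a compact sample space to a mathematical program. Lasserre [11] bounds the total variation distance from below by means of finitely many moments, and shows that the bounds converge. We know of no earlier determination of how fast the minimax error approaches the Bayes error.

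To state our results, put

$$D=\Pi_2f_2-\Pi_1f_1,\qquad \ell=\log\frac{\Pi_2f_2}{\Pi_1f_1},\qquad A=\{\ell>0\},\qquad\Gamma=\{\ell=0\}.$$

We use two assumptions.

**(A)** Each $f_i$ is positive and $C^\infty$, and $-2\log f_i(x)/x'T_i^{-1}x\to1$ as $|x|\to\infty$ for some positive definite matrix $T_i$.

**(B)** The function $\ell$ takes both signs. Either it is a polynomial of degree at most two, or $\Gamma$ is compact and $\nabla\ell\ne0$ on $\Gamma$.

Normal densities satisfy (A) with $T_i=\Sigma_i$. They satisfy (B) unless the Bayes procedure is constant, and then that procedure is minimax for every $m$.

Let $e_1^B,e_2^B,e^B$ be the values of $e_1,e_2,e_\Pi$ for the Bayes procedure $I_A$ under $(f_1,f_2)$. Put $s_i(\xi)=\sqrt{\xi'T_i\xi}$. On $\Gamma^\circ=\Gamma\cap\{\nabla\ell\ne0\}$, let $\nu=\nabla\ell/|\nabla\ell|$ and let $dS$ be surface measure (counting measure if $p=1$). Integrals over $\Gamma$ are taken over $\Gamma^\circ$. Under (A) and (B), Theorems 3.1 and 3.2 give, as $m\to\infty$,

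$$\inf_{\phi^N}\sup_Fe_\Pi=e^B+\frac{\pi}{2\sqrt m}\int_\Gamma\{s_1(\nu)+s_2(\nu)\}\,\Pi_1f_1\,dS+o(m^{-1/2}),\tag{1.2}$$

$$\inf_{\phi}\sup_Fe_\Pi=e^B+\frac{\pi^2}{12m}\int_\Gamma\max_is_i(\nu)^2\,|\nabla D|\,dS+o(m^{-1}).\tag{1.3}$$

If $\Pi$ is such that $e_1^B=e_2^B$, the same expansions hold for the criterion $\max_ie_i$ of (1.1). Thus randomization changes the order of the price paid for knowing only moments.

Approximation by functions with compact spectrum is a familiar tool. The one-dimensional extremal functions we use are those of Beurling and Vaaler [15]; see Holt and Vaaler [7] for balls. Diakonikolas et al. [4], [5] used polynomial approximation and Fourier smoothing to bound probabilities of half-spaces and quadrics under limited independence. Their bounds do not depend on the dimension, whereas ours are for fixed dimension and have sharp constants. The main task here is to obtain lower bounds that hold against every procedure.

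## 2. Chebyshev-type inequalities

Let $He_k$ be the monic Hermite polynomials for $\gamma$, let $\|\cdot\|$ be the norm of $L^2(\gamma)$, and put

$$K_m(z)=\sum_{k=0}^m\frac{|He_k(z)|^2}{k!}=\max_{\deg q\le m}\frac{|q(z)|^2}{\|q\|^2}.$$

We recall the Chebyshev–Markov–Stieltjes theorem ([1], Chapters 1 and 2). If $He_m(t)\neq0$, the polynomial $He_{m+1}(x)He_m(t)-He_m(x)He_{m+1}(t)$ has $m+1$ real zeros $x_j$. They include $t$ and are separated by the zeros of $He_m$. The distribution with masses $1/K_m(x_j)$ has the standard normal moments up to order $2m$. Among such distributions it gives $[t,\infty)$ the largest mass, namely

$$G_m(t)=\sum_{x_j\ge t}1/K_m(x_j).$$

As $t$ approaches a zero of $He_m$, one node escapes with vanishing mass and the others tend to the zeros of $He_m$. So $G_m$ extends continuously. By monotonicity it is, for every $t$, the supremum of the mass of $[t,\infty)$ and also of $(t,\infty)$. Note that $G_1(t)=(1+t^2)^{-1}$ for $t\ge0$.

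Linear procedures are settled directly by this classical result.

THEOREM 2.1. *Let $f_i$ be the density of $N(\mu_i,\Sigma_i)$, with $\mu_1\ne\mu_2$. For every $m\ge1$,*

$$\inf_{\phi^L}\sup_F\max_ie_i=G_m(\Delta/2).\tag{2.1}$$

*No nonrandomized procedure does better if $m=1$, or if $p=1$ and $\Delta/2$ exceeds the largest zero of $He_m$.*

PROOF. Let $Y$ have the standard normal moments up to order $2m$. Let $W$ be an independent centred normal vector with covariance matrix $\Sigma_i-\Sigma_idd'\Sigma_i/s_i(d)^2$. Then $X=\mu_i+Y\Sigma_id/s_i(d)+W$ has its law in $\mathcal F_i$, and $d'X=d'\mu_i+s_i(d)Y$. Hence

$$\sup_Fe_1=G_m\Big(\frac{\theta-d'\mu_1}{s_1(d)}\Big),\qquad \sup_Fe_2=G_m\Big(\frac{d'\mu_2-\theta}{s_2(d)}\Big).$$

The smaller of the two arguments has maximum $\Delta/2$ over $(d,\theta)$, which proves (2.1).

Stationarity at the optimal $d$ shows that

$$z=\mu_1+\frac\Delta2\frac{\Sigma_1d}{s_1(d)}=\mu_2-\frac\Delta2\frac{\Sigma_2d}{s_2(d)} .$$

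In the two stated cases, $\sup F_i(\{z\})=G_m(\Delta/2)$ for both $i$. For $m=1$ this is the sharp inequality of Marshall and Olkin [13]. For $p=1$ it holds because $\Delta/2$ is the largest node. A nonrandomized procedure misclassifies $z$ for one of the categories. q.e.d.

For general procedures we need to know which frequencies the moments determine. From now on assume (A), and put

$$\lambda=2\sqrt m,\qquad h=2\pi/\lambda=\pi/\sqrt m .$$

A quantity is *negligible* if it is $O(m^{-N})$ for every $N$. Constants do not depend on $m$. The *spectrum* of a bounded function is the support of its Fourier transform. By (A), the function $f_i(x)\exp\{x'T_i^{-1}x/(2b^2)\}$ is bounded above if $b>1$, and is bounded away from zero if $0<b<1$.

LEMMA 2.1. *Fix $0<\varepsilon<1$. Then $\int e^{\mathrm i\xi'x}(dF_i-f_i\,dx)$ is negligible, uniformly for $F_i\in\mathcal F_i$ and $s_i(\xi)\le(1-\varepsilon)\lambda$.*

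PROOF. Take $b>1$ with $b(1-\varepsilon)<1$. For $\xi\ne0$ put $\tau=bs_i(\xi)$, and let $\vartheta$ be the difference of the laws of $\xi'x/\tau$ under $F_i$ and $f_i$. It annihilates polynomials of degree at most $2m$. Equality of moments and the upper bound on $f_i$ give $\int|q|^2d|\vartheta|\le C\|q\|^2$ for $\deg q\le m$.

Since $\{q(z)^2-q(y)^2\}/(z-y)$ is a polynomial in $y$,

$$S(z):=\int\frac{\vartheta(dy)}{z-y}=\frac1{q(z)^2}\int\frac{q(y)^2}{z-y}\,\vartheta(dy).$$

Optimizing over $q$ gives $|S(t+\mathrm i)|\le C/K_m(t+\mathrm i)$ for real $t$. Mehler's formula yields

$$\sum_k\frac{|He_k(t+\mathrm i)|^2}{k!}r^k=e^{r/(1-r)}\sum_k\frac{He_k(t)^2}{k!}r^k .$$

Moreover $(1-r)^{-1}e^{r/(1-r)}=\sum_nL_nr^n$, where $L_n=\sum_j\binom nj/j!$. Therefore

$$K_m(t+\mathrm i)=\sum_{k\le m}\frac{He_k(t)^2}{k!}L_{m-k}\ge(1+t^2)L_{m-1}.$$

The term $j=\lfloor\sqrt{m-1}\rfloor$ and Stirling's formula show that $\log L_{m-1}\ge\lambda-O(\log m)$.

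Now $-\pi^{-1}\operatorname{Im}S(t+\mathrm i)$ is the convolution of $\vartheta$ with the Cauchy density. Taking Fourier transforms, we get $e^{-\tau}|\hat\vartheta(\tau)|\le C/L_{m-1}$. This suffices, because $\tau\le b(1-\varepsilon)\lambda$. q.e.d.

Call a uniformly bounded sequence of functions $W_m$ *$i$-slow* if, for some $\varepsilon>0$, it is at negligible uniform distance from functions with spectrum in $\{s_i\le(1-\varepsilon)\lambda\}$.

LEMMA 2.2. (i) *If $W_m$ is $i$-slow, then $\int W_m(dF_i-f_i\,dx)$ is negligible, uniformly in $F_i\in\mathcal F_i$.*

(ii) *Slowness is preserved by sums, and by multiplication by a fixed smooth function that is constant outside a compact set.*

(iii) *Let $U$ be a bounded function on $\mathbb R$ with spectrum in $[-2\pi,2\pi]$, and let $\chi\in C_c^\infty(\mathbb R^p)$. Suppose $\psi_m\to\psi$ in $C^\infty$ near $\operatorname{supp}\chi$, with $s_i(\nabla\psi)<1$ on $\operatorname{supp}\chi$. Then $\chi U(\psi_m/h)$ is $i$-slow.*

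PROOF. (i) We may assume that $W_m$ itself has the stated spectrum. Take an even Schwartz function $k$ whose transform is $1$ near $\{s_i\le1-\varepsilon\}$ and vanishes outside $\{s_i\le1-\varepsilon/2\}$. Put $k_m=\lambda^pk(\lambda\,\cdot)$. Since $W_m=k_m*W_m$, it is enough to bound the $L^1$ norm of $k_m*(F_i-f_i)$. Its supremum is negligible by Lemma 2.1. Its absolute integral over $|x|>m$ is $O(m^{-2N})$, because the moments of order $2N$ are fixed once $m\ge N$.

(ii) Only products need comment. Truncating the transform of the fixed factor at $|\xi|=m^{1/4}$ changes that factor negligibly, and spectra add under multiplication.

(iii) Take a Schwartz function $\zeta$ with compact spectrum that does not vanish on $\psi(\operatorname{supp}\chi)$. The transform of $\zeta(t)U(t/h)$ is uniformly bounded and is supported in $|u|\le\lambda+C$. So our function is an integral over these $u$, with bounded weight, of the functions $\{\chi/\zeta(\psi_m)\}e^{\mathrm iu\psi_m}$.

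Choose $\varepsilon$ with $s_i(\nabla\psi)<1-2\varepsilon$ on $\operatorname{supp}\chi$. If $s_i(\xi)\ge(1-\varepsilon)\lambda$ and $m$ is large, then $|u\nabla\psi_m-\xi|\ge c|\xi|$ there. Repeated integration by parts bounds the transform of our function at such $\xi$ by $C_N\lambda|\xi|^{-N}$. This part of the transform therefore has negligible $L^1$ norm. q.e.d.

The next lemma will show that frequencies above $\lambda$ are left free.

LEMMA 2.3. *If $g\ge0$ is a polynomial on $\mathbb R$ of degree at most $2m$, then*

$$\Big|\int ge^{\mathrm i\tau t}\gamma\,dt\Big|\le e^{-(|\tau|-\lambda)_+^2/2}\int g\gamma\,dt .$$

PROOF. Write $g(z)=q(z)\overline{q(\bar z)}$ with $\deg q\le m$. The Hermite expansion gives $\|q'\|\le\sqrt m\|q\|$, so Taylor's formula gives $\|q(\cdot\pm\mathrm iy)\|\le e^{y\sqrt m}\|q\|$ for $y\geq0$. For $\tau>\lambda$, move the line of integration to $\operatorname{Im}t=y$. Schwarz's inequality bounds the left side by $e^{-\tau y+y^2/2+\lambda y}\|q\|^2$. Take $y=\tau-\lambda$. Negative $\tau$ follow by conjugation, and the case $|\tau|\le\lambda$ is trivial. q.e.d.

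## 3. Minimax errors among all procedures

Assume (A) and (B) throughout this section. We begin with two lemmas for the upper bounds. Vaaler's function [15]

$$H(t)=\Big(\frac{\sin\pi t}\pi\Big)^2\Big\{\sum_{j\ne0}\frac{\operatorname{sgn}j}{(t-j)^2}+\frac2t\Big\}$$

is odd and bounded, with spectrum in $[-2\pi,2\pi]$. Put

$$I_+=I_{[0,\infty)},\qquad V=\frac{1+H}2,\qquad U(t)=V(t)+\frac12\Big(\frac{\sin\pi t}{\pi t}\Big)^2 .$$

The function $U$ is Beurling's majorant of $I_+$.

LEMMA 3.1. *We have $0\le V\le1$, $V-I_+=O(|t|^{-3})$ and $U\ge I_+$. For real $a$,*

$$\int\{V(t-a)-I_+(t)\}dt=-a,\qquad\int\{U(t-a)-I_+(t)\}dt=\frac12-a,$$

$$\int|t|\,|V(t-a)-I_+(t)|\,dt=\frac1{12}+\frac{a^2}2 .$$

PROOF. For $t>0$, the identity $\sum_j(t-j)^{-2}=\pi^2/\sin^2\pi t$ gives

$$1-H(t)=\Big(\frac{\sin\pi t}\pi\Big)^2\int_0^\infty e^{-tu}\Big(u\coth\frac u2-2\Big)du .$$

The last bracket lies between $0$ and $\min(u,u^2/6)$. This proves the pointwise claims. The first two integrals follow because $V-I_+$ is odd away from $0$.

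The bracket also equals $\sum_{j\ge1}4u^2/(u^2+4\pi^2j^2)$. Integrating first in $t$ and putting $u=2\pi x$, we find

$$\int_0^\infty t(1-H)\,dt=\frac1{\pi^3}\sum_{j\ge1}\int_0^\infty\frac{(3x^2+1)\,dx}{(x^2+j^2)(x^2+1)^2}=\frac1{2\pi^2}\sum_{j\ge1}\frac{2j+1}{j(j+1)^2}=\frac1{12}.$$

The third integrand in the lemma is $t\{I_+(t)-V(t-a)\}$, so a shift of variable completes the proof. q.e.d.

Put $\delta(x)=\operatorname{dist}(x,\Gamma)$ and $\omega=(1+\delta/h)^{-3}$. Fix a Schwartz probability density $P$ with spectrum in $\{\max_is_i\le\pi\}$, and let $P_h=h^{-p}P(\cdot/h)$. Convolutions of $P_h$ with uniformly bounded functions are $i$-slow for both $i$. Since $I_A$ is constant on the open ball of radius $\delta(x)$ about $x$, and $\delta$ is Lipschitz,

$$|P_h*I_A-I_A|\le C\omega,\qquad C^{-1}\omega\le P_h*\omega\le C\omega .\tag{3.1}$$

LEMMA 3.2. *The integrals in* (1.2) *and* (1.3) *are finite. Let $s$ be a norm, let $0<\eta<1$, and let $\Gamma'\subset\Gamma^\circ$ be compact. There are a smooth $w>0$ and a function $\chi\in C_c^\infty$, with $0\le\chi\le1$ and $\chi=1$ near $\Gamma'$, such that $\psi=\ell/w$ satisfies $1-\eta<s(\nabla\psi)<1$ on $\operatorname{supp}\chi$, and for large $m$*

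$$\int(1-\chi)\omega(f_1+f_2)\,dx\le\eta h,\qquad\int(1-\chi)\omega|D|\,dx\le\eta h^2.\tag{3.2}$$

PROOF. Suppose first that $\ell$ is a polynomial. By Wongkew's bound for tubes about algebraic sets [16], the part of any ball of radius $r$ on which $\delta\le t$ has volume at most $Ctr^{p-1}$. So $\Gamma^\circ$ has uniformly bounded area in unit balls. Since $|\nabla D|=\Pi_1f_1|\nabla\ell|$ on $\Gamma$, the surface integrals are finite.

The same bound shows that $h^{-1}(1+\delta/h)^{-2}$ has integral at most $Cr^{p-1}$ over any ball of radius $r$. Also

$$|D|\le(f_1+f_2)|\ell|\le C(1+|x|)(f_1+f_2)\delta .$$

After division by $h$ and $h^2$ respectively, both integrands in (3.2) are thus at most

$$C(1+|x|)(f_1+f_2)\,h^{-1}(1+\delta/h)^{-2}.$$

By (A), the region $|x|>R$ contributes arbitrarily little when $R$ is large.

The set $\Gamma\setminus\Gamma^\circ$ is empty or an affine subspace of dimension at most $p-2$, for otherwise $\pm\ell$ would be a square. Its part in $|x|\le R$ is covered by $O(r^{2-p})$ open balls of radius $r$, which contribute $O(r)$. We obtain an open set $O$, contributing at most $\eta/2$, such that $\Gamma''=(\Gamma\setminus O)\cup\Gamma'$ is a compact subset of $\Gamma^\circ$. In the compact case of (B), take $O=\emptyset$ and $\Gamma''=\Gamma$.

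Choose $w$ with $1-\eta<s(\nabla\ell)/w<1$ on $\Gamma''$. The required inequalities for $\nabla\psi$ then hold in a neighbourhood of $\Gamma''$. Take $\chi$ supported there and equal to $1$ near $\Gamma''$. Outside $O\cup\{\chi=1\}$ we have $\omega=O(h^3)$, and (3.2) follows. q.e.d.

For the lower bounds we perturb $f_i$ along short segments crossing $\Gamma$. Take finitely many disjoint compact pieces $\Gamma_k\subset\Gamma^\circ$, points $z_k\in\Gamma_k$, and indices $i(k)\in\{1,2\}$. Put

$$\nu_k=\nu(z_k),\quad\sigma_k=s_{i(k)}(\nu_k),\quad v_k=T_{i(k)}\nu_k/\sigma_k^2,\quad J(z)=\nu(z)'v_k\quad(z\in\Gamma_k).$$

Note that $J(z_k)=1$. We take the pieces so small that $J\ge1/2$ and each line parallel to $v_k$ meets $\Gamma_k$ at most once. We then take $r>0$ so small that the *tubes*

$$Z_k=\{z+tv_k:z\in\Gamma_k,\ |t|\le r\}$$

are disjoint and $\partial D/\partial t>0$ on them. In these coordinates $dx=J\,dS\,dt$ and $A\cap Z_k=\{t>0\}$. To *refine* the tubes means to let $r\to0$, and then to let the pieces shrink and exhaust $\Gamma^\circ$ in measure. For $0<\varepsilon<1/4$, put $h_k=(1-\varepsilon)\sigma_kh$.

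LEMMA 3.3. *Fix the tubes, $\varepsilon$ and $i$. Let $u_m$ be a measurable function that vanishes off the tubes with $i(k)=i$, and on each of these has the form*

$$u_m(z+tv_k)=a_z(t)\{\kappa_z(t)-1\}.$$

*Suppose that $\kappa_z\ge0$ has period $h_k$ and mean $1$, and that $a_z$ is smooth and supported in $[-r,r]$, with $|a_z^{(N)}|\le C_Nm^{N/4}$ for every $N\ge0$. If $f_i+u_m\ge0$, then some $F_i\in\mathcal F_i$ is at negligible total variation distance from $(f_i+u_m)dx$.*

PROOF. Let $g\ge0$ be a polynomial on $\mathbb R^p$ of degree at most $2m$, and take $1-\varepsilon<b<1$. By the choice of $v_k$ and the lower bound on $f_i$,

$$f_i(z+tv_k)\ge c\,w_z(t),\qquad w_z(t)=\exp\{-(t+\nu_k'z)^2/(2b^2\sigma_k^2)\},$$

for all real $t$. Put $Q(t)=g(z+tv_k)w_z(t)$. Lemma 2.3 gives

$$|\hat Q(\tau)|\le\exp\{-(b\sigma_k|\tau|-\lambda)_+^2/2\}\int Q\,dt .$$

The Fourier coefficients of $\kappa_z-1$ have modulus at most $1$. They belong to the frequencies $\tau_j=2\pi j/h_k$, $j\ne0$, and $b\sigma_k|\tau_j|=|j|\lambda b/(1-\varepsilon)$.

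Write the transform of $a_zg=(a_z/w_z)Q$ at $\tau_j$ as a convolution. The transform of $a_z/w_z$ at $u$ is $O((1+|u|/m^{1/4})^{-N})$. Splitting the convolution at $|u|=c|j|\lambda$, with $c$ small, we obtain

$$\Big|\int a_zg\,e^{\mathrm i\tau_jt}dt\Big|\le C_N\big\{m^{1/4}e^{-c'j^2m}+m^{N/4}(|j|\lambda)^{1-N}\big\}\int Q\,dt .$$

Sum over $j$, integrate over $z$, and sum over $k$. This gives $|\int gu_m|\le\eta_m\int gf_i$, where $\eta_m>0$ is negligible and does not depend on $g$.

For large $m$, the functional

$$\Lambda(g)=\int gf_i-(1-2\eta_m)\int g(f_i+u_m)$$

is therefore strictly positive on nonzero nonnegative polynomials of degree at most $2m$. Hence it is interior to their dual cone. That dual cone is the closure of the convex cone generated by point evaluations, so $\Lambda$ lies in the latter cone. Thus $\Lambda$ is integration against a positive measure $\varrho$, whose mass $\Lambda(1)$ is at most $3\eta_m$. Take $F_i=(1-2\eta_m)(f_i+u_m)dx+\varrho$. q.e.d.

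THEOREM 3.1. *Under* (A) *and* (B), *the expansion* (1.2) *holds, and the procedure $I_A$ attains it. If $e_1^B=e_2^B$, the same expansion holds for $\inf_{\phi^N}\sup_F\max_ie_i$.*

PROOF. Put $M_i=\frac12\int_\Gamma s_i(\nu)f_i\,dS$. Since $\Pi_1f_1=\Pi_2f_2$ on $\Gamma$, the excess claimed in (1.2) is $h(\Pi_1M_1+\Pi_2M_2)+o(h)$.

*Upper bound.* Fix a smooth $\beta\ge0$, with compact support in $\{\nabla\ell\ne0\}$, such that

$$B=\int_\Gamma\frac{\beta\,\Pi_1f_1}{|\nabla\ell|}\,dS>0.$$

For a real constant $c$, put $\ell_m=\ell-ch\beta$ and use the procedure $I_{\{\ell_m>0\}}$. Apply Lemma 3.2 with $s=s_1$ and $\Gamma'=\Gamma\cap\operatorname{supp}\beta$. For large $m$, the procedure differs from $I_A$ only where $\chi=1$. By (3.1) it is majorized, for a suitable $C$, by

$$W_m=\chi\,U\big(\ell_m/(hw)\big)+(1-\chi)\,P_h*(I_A+C\omega).$$

This sequence is $1$-slow. By Lemma 2.2, $\sup_Fe_1\le\int W_mf_1$ up to a negligible term.

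Apply the coarea formula to $\psi$ and substitute $t=\psi/h$. Dominated convergence, Lemma 3.1 and (3.2) give

$$\limsup_m\frac1h\int(W_m-I_A)f_1\,dx\le\int_\Gamma\chi f_1\Big(\frac12-\frac{c\beta}w\Big)\frac{dS}{|\nabla\psi|}+C\eta .$$

On $\Gamma\cap\operatorname{supp}\chi$ we have $w|\nabla\psi|=|\nabla\ell|$ and $1/|\nabla\psi|\le s_1(\nu)/(1-\eta)$. Let $\eta\to0$, and treat the second category symmetrically. We get

$$\begin{aligned}\sup_Fe_1&\le e_1^B+h(M_1-cB/\Pi_1)+o(h),\\ \sup_Fe_2&\le e_2^B+h(M_2+cB/\Pi_2)+o(h).\end{aligned}\tag{3.3}$$

For $e_\Pi$, take $c=0$. For $\max_ie_i$, choose $c$ to make the two brackets equal; their common value is $\Pi_1M_1+\Pi_2M_2$.

*Lower bound.* Consider any procedures $I_E$, where $E=E_m$. Under $(f_1,f_2)$ their expected error is $e^B+\int_{E\triangle A}|D|$. We may therefore assume that $\int_{E\triangle A}|D|=O(h)$. We shall prove

$$\sup_FF_1(E)\ge\int_Ef_1\,dx+hM_1-o(h).\tag{3.4}$$

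Together with the symmetric inequality for $F_2(E^c)$, this gives the lower bound for $e_\Pi$, and hence for $\max_ie_i$.

We need an elementary fact. If a random variable $X$ has mean zero and is uniform modulo $1$, then

$$\mathbb E\big(X-\tfrac12+2\varepsilon\big)_+\ge\varepsilon^2.\tag{3.5}$$

To see this, let $X_0$ be the representative of $X$ in $(-\frac12-\varepsilon,\frac12-\varepsilon]$. Then $X-X_0$ is an integer with mean $\varepsilon$. When it equals $j\ge1$, we have $X-\frac12+2\varepsilon>j-1+\varepsilon\ge\varepsilon j$. This proves (3.5).

Take tubes with all $i(k)=1$. Where $r/2\le|t|\le r$, the function $|D|$ is bounded away from zero, so $E\triangle A$ has volume $O(h)$ there. Divide $[r/2,r]$ into $\lfloor m^{1/4}\rfloor$ equal intervals. For one of them, $[r_1,r_2]$, the part of $E\triangle A$ with $r_1\le|t|\le r_2$ has volume $o(h)$. Call $z\in\Gamma_k$ *good* if this part meets the segment through $z$ in length at most $\varepsilon^2h_k/4$. The other points have surface measure $o(1)$.

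Choose a smooth $\zeta(t)\in[0,1]$, equal to $1$ for $|t|\le r_1$ and to $0$ for $|t|\ge r_2$, with $|\zeta^{(N)}|\le C_Nm^{N/4}$. Fix a good $z$, and identify sets with their sections along its segment. For $y$ uniform on $(0,h_k)$, define

$$N_E(y)=h_k\sum_j(\zeta I_E)(y+jh_k)-\int\zeta I_E\,dt .$$

This has mean zero for every set $E$. The Euler–Maclaurin formula gives $N_A(y)=h_k/2-y$ up to a negligible term, since $\zeta$ is constant near $0$ and the remainder of order $N$ is $O(h^Nm^{N/4})$.

Let $E_0$ agree with $E$ for $|t|<r_1$ and with $A$ elsewhere. Then $N_{E_0}-N_A$ is a constant plus an integer multiple of $h_k$. Consequently

$$X=\{N_{E_0}(y)-N_A(y)+h_k/2-y\}/h_k$$

has mean zero and is uniform modulo $1$. Since $z$ is good,

$$\mathbb E|N_E/h_k-X|\le\varepsilon^2/2+o(1).$$

By (3.5), for large $m$ the set $Y_z=\{y:N_E(y)>(\frac12-2\varepsilon)h_k\}$ has positive length.

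Let $\kappa_z$ be the periodic extension of $h_kI_{Y_z}/|Y_z|$ for good $z$, and let $\kappa_z=1$ otherwise. It is jointly measurable by Fubini's theorem. Put $c_k=\min_{Z_k}f_1$ and apply Lemma 3.3 with $a_z=c_k\zeta$; clearly $f_1+u_m\ge0$. For good $z$, the integral $\int\zeta I_E(\kappa_z-1)dt$ is the average of $N_E$ over $Y_z$. Hence some $F_1\in\mathcal F_1$ satisfies

$$F_1(E)-\int_Ef_1\,dx\ge\Big(\frac12-2\varepsilon\Big)\sum_kc_kh_k\int_{\Gamma_k}J\,dS-o(h).$$

Refining the tubes and letting $\varepsilon\to0$ gives (3.4). q.e.d.

THEOREM 3.2. *Under* (A) *and* (B), *the expansion* (1.3) *holds for $\inf_\phi\sup_Fe_\Pi$ and for $\sup_F\inf_\phi e_\Pi$. If $e_1^B=e_2^B$, it holds for $\inf_\phi\sup_F\max_ie_i$ as well.*

PROOF. Put $s=\max(s_1,s_2)$ and $M=\frac1{12}\int_\Gamma s(\nu)^2|\nabla D|\,dS$. The claimed excess is $h^2M+o(h^2)$.

*Upper bound.* Keep $\beta$, $B$, $\Gamma'$ and $\ell_m$ from the preceding proof, and apply Lemma 3.2 with the present norm $s$. Define the procedure

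$$\phi_c=\chi\,V\big(\ell_m/(hw)\big)+(1-\chi)\,P_h*I_A .\tag{3.6}$$

It is $i$-slow for both $i$, also when $c=c_m$ is a bounded sequence. Up to negligible terms, its errors may therefore be computed under $(f_1,f_2)$. There $e_\Pi-e^B=\int|D|\,|\phi_c-I_A|\,dx$. The coarea formula, Lemma 3.1, (3.1) and (3.2) give, uniformly for bounded $c$,

$$\frac{e_\Pi-e^B}{h^2}\le\int_\Gamma\chi\frac{|\nabla D|}{|\nabla\psi|^2}\Big(\frac1{12}+\frac{c^2\beta^2}{2w^2}\Big)dS+C\eta+o(1).$$

For $\eta\le1/2$ the right side is at most $M+C(\eta+c^2)+o(1)$, with $C$ independent of $\eta$. Taking $c=0$ and letting $\eta\to0$ settles $e_\Pi$.

Suppose now that $e_1^B=e_2^B$. The first integral in Lemma 3.1 gives, under $(f_1,f_2)$,

$$(e_1-e_2)/h=-cB(\Pi_1^{-1}+\Pi_2^{-1})+O(\eta)+o(1).$$

The left side is continuous in $c$. For large $m$ it thus vanishes at some $c_m$ with $|c_m|\le C\eta$. This choice gives the same upper bound for $\max_ie_i$.

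*Lower bound.* Choose tubes with $s_{i(k)}(\nu_k)=s(\nu_k)$. Fix a smooth $\zeta(t)\in[0,1]$, supported in $[-r,r]$ and equal to $1$ near $0$. On $Z_k$, let $\kappa(t)=1/(2\varepsilon)$ within distance $\varepsilon h_k$ of $h_k\mathbb Z$, and let $\kappa(t)=0$ elsewhere. Put

$$\tilde D=D\{1+\zeta(\kappa-1)\}$$

on the tubes, and $\tilde D=D$ off them.

Add $(\tilde D-D)/\Pi_2$ to $f_2$ on the tubes with $i(k)=2$. Subtract $(\tilde D-D)/\Pi_1$ from $f_1$ on the other tubes. Since $D=O(r)$ on the tubes, both functions stay nonnegative if $r$ is small enough for the given $\varepsilon$. By Lemma 3.3, there is a pair $F$ for which $\Pi_2F_2-\Pi_1F_1$ is at negligible distance from $\tilde D\,dx$.

The Bayes error of this pair is $\frac12(1-\int|\tilde D|)$ up to a negligible term, while $e^B=\frac12(1-\int|D|)$. Since $1+\zeta(\kappa-1)\ge0$, the difference is $-\frac12\int|D|\zeta(\kappa-1)\,dx$.

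On each segment, $|D|\zeta$ is continuous and piecewise smooth. Its derivative jumps only at $t=0$, by $2J|\nabla D(z)|$. For $|y|\le\varepsilon$, the Euler–Maclaurin formula gives

$$h_k\sum_j(|D|\zeta)\big((y+j)h_k\big)-\int|D|\zeta\,dt=-h_k^2\Big(\frac16-|y|+y^2\Big)J|\nabla D(z)|+O(h^3).$$

Average over $y$ and integrate over $z$. We obtain

$$\inf_\phi e_\Pi(\phi,F)-e^B\ge\frac12\Big(\frac16-\varepsilon\Big)\sum_kh_k^2\int_{\Gamma_k}J^2|\nabla D|\,dS-O(h^3).$$

Refining the tubes and letting $\varepsilon\to0$ yields $\sup_F\inf_\phi e_\Pi\ge e^B+h^2M-o(h^2)$. The other two quantities in the theorem are at least as large. q.e.d.

## 4. Miscellanea

We return to normal moments, where the results can be compared with (1.1).

COROLLARY 4.1. *Let $f_i$ be the density of $N(\mu_i,\Sigma_i)$, with $\mu_1\ne\mu_2$.*

(i) *If $\Sigma_1=\Sigma_2$, then*

$$\inf_{\phi^N}\sup_F\max_ie_i=\Phi^*(\Delta/2)+\frac{\pi\gamma(\Delta/2)}{2\sqrt m}+o(m^{-1/2}),\tag{4.1}$$

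$$\inf_{\phi}\sup_F\max_ie_i=\Phi^*(\Delta/2)+\frac{\pi^2\Delta\,\gamma(\Delta/2)}{24m}+o(m^{-1}).\tag{4.2}$$

*Fisher's linear procedure attains* (4.1).

(ii) *If $\Sigma_1\ne\Sigma_2$, there is a $\Pi$ for which the right sides of* (1.2) *and* (1.3) *give these two minimax values. For all large $m$, a quadratic procedure has smaller worst-case error $\max_ie_i$ than every linear procedure.*

PROOF. (i) After an affine transformation, both covariance matrices are the identity. For equal apriori probabilities, $\Gamma$ is the bisecting hyperplane and $e_i^B=\Phi^*(\Delta/2)$. Moreover $\int_\Gamma f_1\,dS=\gamma(\Delta/2)$, and $|\nabla D|=\Delta f_1/2$ on $\Gamma$. Apply Theorems 3.1 and 3.2. Since $M_1=M_2$, the equalizing constant in (3.3) is $c=0$.

(ii) The two Bayes errors vary continuously with $\Pi$, from $(0,1)$ to $(1,0)$. So they agree for some $\Pi$, and (B) holds there. The polynomial $\ell$ has degree exactly two, so $A$ is not a half-space, even up to a null set. Hence $e^B<\Phi^*(\Delta/2)\le G_m(\Delta/2)$. Now compare (2.1) with (3.3) at $c=0$. q.e.d.

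Let $\mathrm{TV}(F_1,F_2)=\sup_E|F_1(E)-F_2(E)|$.

COROLLARY 4.2. *If* (A) *and* (B) *hold with $\Pi_1=\Pi_2$, then*

$$\inf_F\mathrm{TV}(F_1,F_2)=\mathrm{TV}(f_1,f_2)-\frac{\pi^2}{12m}\int_\Gamma\max_is_i(\nu)^2\,|\nabla(f_1-f_2)|\,dS+o(m^{-1}).$$

PROOF. For equal apriori probabilities the Bayes error is $(1-\mathrm{TV})/2$. Apply Theorem 3.2. q.e.d.

*Remarks.* (i) The proof of Theorem 3.1 contains an asymptotically sharp Chebyshev-type inequality for quadrics. Let $f_1$ be the standard normal density on $\mathbb R^p$, and let $q$ be a polynomial of degree at most two that takes both signs. Choose $f_2\propto f_1e^{aq}$ with $a>0$ small, and choose $\Pi$ so that $\ell=aq$. Then (3.3) and (3.4) give

$$\sup_{F_1\in\mathcal F_1}F_1\{q>0\}=\int_{\{q>0\}}f_1\,dx+\frac{\pi}{2\sqrt m}\int_{\{q=0\}}f_1\,dS+o(m^{-1/2}).$$

(ii) All expansions are for fixed $p$, $f_1$, $f_2$ and $\Pi$. For a fixed $m\ge2$, the exact minimax error among nonrandomized procedures is determined here only in the univariate case of Theorem 2.1.
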